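# Shattered Sets, Shattered Trees and the Limits of Importance Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for importance weighting multiply the dimension $d$ of the hypothesis set by a bound $D$ on the second moment of the weights. This paper studies how far that product can be lowered for a given hypothesis set and a given, known weight function. We consider the expected excess risk in binary classification on a countable space, in the worst case over the sources compatible with the weights and with $D$. We assume that $D\ge4$ and that some point has weight at most $1/2$ and another has weight in $[2,3]$. Our bounds include an explicit term for points too heavy to be sampled.

In the realizable case, the risk is controlled by the weights of the shattered sets. We construct an example where, with noisy labels, every algorithm needs a factor of order $\log d$ more examples than this weighted VC-dimension predicts. No larger factor is possible. For algorithms that return a member of the hypothesis set, a different quantity determines the optimal risk within a factor $O(\log\log d)$: the expected weight shared by two random paths in a Littlestone tree. A factor of order $\sqrt{\log\log d}$ is unavoidable in that statement. Finally, no such algorithm, and hence no alternative reweighting, improves the worst-case expected excess risk of importance weighting by more than an absolute constant factor.

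## 1 Introduction

A classifier is often trained under a distribution $Q$ and used under another distribution $P$. When the ratio $w=P/Q$ is known, the standard correction multiplies the loss of each training point by its weight $w(x)$. Cortes, Mansour and Mohri [8] proved that this technique generalizes even for unbounded weights, provided that $\mathrm E_Q[w^2]\le D$. They also proposed alternative weights that trade bias for variance, and suggested a more systematic study of such algorithms.

A key step in their analysis is that multiplication by $w$ does not change the dimension $d$ of the class. The weights and the hypotheses therefore enter the bound separately, through the product $Dd$. The rate is $\sqrt{Dd/m}$ up to logarithmic factors [8, 7], and in expectation a maximal inequality with envelope $w$ removes those factors [21, Theorem 2.14.1]. Recent work gives further deviation inequalities [19, 10] and a finer account of the tail of the weights [3]. Minimax lower bounds under distribution shift, such as [12, 18], let the adversary choose the weight function as well.

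In the setting of [8], however, the weight function is given, and the product $Dd$ can be far too large. If the class has dimension $k$ on the region where $w>3$, then $Dk+3d$ can replace it. This suggests counting each point of a shattered set according to its weight. Without weights, shattering determines the sample complexity of both realizable and agnostic learning, so one would expect weighted shattering to do the same here.

We show that this expectation fails, and identify what is missing. Our results concern binary classification and the worst-case expected excess risk, under the assumptions of Section 2.1. Apart from an explicit term for very heavy points, they are as follows.

- **Weighted shattering controls realizable learning.** The bound is tight when all hypotheses agree at two reference points (Theorem 1).
- **It does not characterize agnostic learning.** In one example every shattered set has weight at most $W$, and $W/\epsilon$ noiseless examples suffice. With noise, every algorithm needs order $W\log d/\epsilon^2$ examples, for every $\epsilon<1/192$ (Theorem 2). The factor $\log d$ is the largest possible.
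- **Shattered trees nearly characterize proper agnostic learning.** Define the *overlap* of a Littlestone tree as the expected weight of the points visited by both of two independent random paths. The largest overlap determines the optimal risk of proper algorithms within $O(\log\log d)$, at every sample size (Theorem 3). This factor cannot be reduced below order $\sqrt{\log\log d}$ (Theorem 4).
- **Plain importance weighting is optimal among proper agnostic algorithms**, within a factor $256$ (Corollary 1).

Littlestone trees [16] usually describe online learning. The expected length of one random path gives the randomized Littlestone dimension [11], and trees of shattered sets appear in universal learning [4]. To our knowledge, the overlap and the separation above are new. The tools we adapt are credited where they are used.

Section 2 defines the scenario and the dimensions. Sections 3 and 4 treat the realizable and agnostic cases. Section 5 draws the consequence for alternative reweightings, and Section 6 shows that a doubly logarithmic factor is needed. The Appendix proves the general upper and lower bounds on which these sections rely.

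## 2 Preliminaries

Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences. For a function $u$ and a finite set $S$, we write $u(S)=\sum_{x\in S}u(x)$.

### 2.1 Learning scenario

Let $X$ be countable, and let $H\subseteq\{-1,+1\}^X$ contain at least two hypotheses. Fix $w\colon X\to(0,\infty)$ and $D\in[4,\infty]$. A *source* is a distribution on $X\times\{-1,+1\}$ whose marginal $Q$ satisfies
$$\mathrm E_Q[w]=1,\qquad \mathrm E_Q[w^2]\le D.$$
The target marginal is $P=wQ$, with the same conditional law of the label. Unlike [8], we allow noisy labels. A source is *realizable* if its labels are given by some $h\in H$. The risk and the weighted empirical risk are
$$R(h)=\mathrm E\big[w(x)1_{h(x)\ne y}\big],\qquad \widehat R_w(h)=\frac1m\sum_{i=1}^m w(x_i)1_{h(x_i)\neq y_i}.$$

**Standing assumption.** There are two *reference points* $x_-,x_+$ with $w(x_-)\le 1/2$ and $2\le w(x_+)\le3$.

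The assumption is used only in lower bounds, to meet the constraint $\mathrm E_Q[w]=1$.

An algorithm knows $H$, $w$ and $D$. It receives $m$ independent examples and returns a classifier $g$, possibly at random. It is *proper* if $g\in H$. Its expected excess risk is $\mathrm E[R(g)]-\inf_{h\in H}R(h)$. We write:

- $\mathcal E^{\rm all}_m$ for the minimax value of this quantity over all algorithms and all sources;
- $\mathcal E^{\rm prop}_m$ for the minimax value over proper algorithms and all sources;
- $\mathcal E^{\rm real}_m$ for the minimax value over all algorithms and realizable sources;
- $\mathcal E^{\rm iw}_m$ for the worst-case value of minimizing $\widehat R_w$ over $H$, with the worst tie-breaking.

Thus $\mathcal E^{\rm all}_m\le\mathcal E^{\rm prop}_m\le\mathcal E^{\rm iw}_m$. Throughout, $d=\min\{\mathrm{VCdim}(H),m\}$.

Define the *cost* and the *effective weight* of a point by
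$$b=1+w+\frac{w^2}{D},\qquad a=\frac{w^2}{b}.$$
Every source has $\mathrm E_Q[b]\le3$. The effective weight lies between $\frac13\min\{w^2,w,D\}$ and $\min\{w^2,w,D\}$. In particular, it lies in $[w/3,w]$ when $1\le w\le D$.

**Lemma 1.** *Let $q\ge0$ be a finitely supported measure with $\sum_xq_xb(x)\le1/4$. Then $q$ can be completed to the marginal of a source by adding mass at the reference points.*

*Proof.* The missing mass $1-\sum_xq_x$ and the missing mean $1-\sum_xq_xw(x)$ both lie in $[3/4,1]$. Their ratio lies between $w(x_-)$ and $w(x_+)$, so a measure on these two points supplies both. The resulting second moment is at most $D/4+3\le D$. □

Call a finite set $Z$ *affordable* if $b(Z)\le m$. Such a set can receive mass of order $1/m$ at each of its points. Points that are not affordable even alone are accounted for by
$$\kappa_m=\sup\Big\{\frac{w(x)}{b(x)}\colon\ b(x)>m,\ \text{two hypotheses disagree at }x\Big\},$$
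with $\sup\emptyset=0$. Since $w/b=\sqrt{a/b}$, we have $\kappa_m\le\sqrt{D/m}$. For bounded weights, $\kappa_m=0$ once $m\ge\sup_x b(x)$.

We will use the following *splitting fact*. A list of points, each of cost at most $m$ and of total cost $B$, splits into at most $1+2B/m$ groups of cost at most $m$. To see this, merge groups for as long as possible. At most one of the remaining groups has cost at most $m/2$.

### 2.2 Weighted dimensions

For a finite set $Z$, let $W(Z)$ and $V(Z)$ be the largest values of $w(S)$ and $a(S)$ over the shattered sets $S\subseteq Z$. Let
$$\Lambda(Z)=\int_0^\infty \mathrm{VCdim}\big(H|_{Z\cap\{a>s\}}\big)\,ds .$$

A *shattered tree* on $Z$ is a finite binary tree in which each internal node queries a point of $Z$ and has one child for each label. Each leaf carries a hypothesis of $H$ that agrees with all the answers on its path. The tree need not be balanced, and no path can query a point twice.

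Let $p_T(x)$ be the probability that a path chosen by fair coin flips queries $x$. The *overlap dimension* is
$$\mathrm{Ov}(Z)=\max_T\sum_{x\in Z}a(x)\,p_T(x)^2 .$$
The sum is the expected effective weight of the points queried by both of two independent paths. The two paths may query such a point at different nodes.

Finally, for independent uniform signs $\sigma_x$ and $c\in\mathbb R^Z$, let
$$\mathrm{Rad}(c)=\mathrm E\sup_{h\in H}\sum_{x\in Z}c_x\sigma_xh(x),\qquad 
\Gamma(Z)=\max\Big\{\mathrm{Rad}(c)^2\colon \sum_{x\in Z}\frac{c_x^2}{a(x)}\le1\Big\}.$$
We denote by $W_m$, $V_m$, $\Lambda_m$, $\mathrm{Ov}_m$ and $\Gamma_m$ the suprema of these quantities over affordable sets.

**Lemma 2.** *Every shattered tree $T$ on $Z$ satisfies $\mathrm{Rad}(c)\ge\sum_xc_xp_T(x)$. For affordable $Z$,*
$$V(Z)\le\mathrm{Ov}(Z)\le\Gamma(Z),\qquad \Lambda(Z)\le\min\{Dd,\ (1+\log d)V(Z)\}.$$

*Proof.* Answer each query $x$ with $\sigma_x$, and let $h$ be the hypothesis at the leaf reached. Given the leaf, $\sigma_xh(x)=1$ at the queried points, and the other signs are still uniform. Hence $\mathrm E[\sigma_xh(x)]=p_T(x)$, which proves the first claim.

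Taking $c$ proportional to $a\,p_T$ gives $\mathrm{Ov}\le\Gamma$. Querying all the points of a shattered set gives $V\le\mathrm{Ov}$.

The bound $\Lambda\le Dd$ follows from $a\le D$. If $Z\cap\{a>s\}$ contains a shattered set of size $k$, then $s<V(Z)/k$. Thus $\Lambda(Z)\le\sum_{k=1}^dV(Z)/k$. □

## 3 Learning Guarantees - Realizable Case

This section adapts the one-inclusion method of [15, 13] to weights. For a random hypothesis $h$, let $\mathrm{err}(x\mid A)$ be the smallest probability of error in predicting $h(x)$ from $h|_A$.

**Lemma 3.** *For every random $h\in H$, finite set $A$ and function $u\ge0$,*
$$\sum_{x\in A}u(x)\,\mathrm{err}(x\mid A\setminus\{x\})\le\max\{u(S)\colon S\subseteq A\text{ shattered}\}.$$

*Proof.* Denote the right-hand side by $K$. For $F\subseteq H|_A$, let $N_x(F)$ be the number of pairs in $F$ that differ only at $x$. We first show that
$$\sum_xu(x)N_x(F)\le K|F|.\tag{1}$$

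The shift at a point $y$ changes $f(y)$ from $+1$ to $-1$ whenever the resulting labeling is not already in $F$. It preserves $|F|$ and creates no new shattered set [13]. It also leaves $N_y$ unchanged.

For $x\ne y$, group the labelings into fibers according to their values outside $y$, and consider two fibers that differ only at $x$. The number of pairs between them is at most the smaller fiber size before the shift, and equals it afterwards. Hence no $N_x$ decreases.

Repeated shifts produce a downward closed family, in which each set $\{f=+1\}$ is shattered. Counting each pair at its upper member gives (1).

Now let $\pi$ be the law of $h|_A$. The error $\mathrm{err}(x\mid A\setminus\{x\})$ is the sum of $\min\{\pi(f),\pi(f')\}$ over the pairs that differ only at $x$. This sum equals $\int_0^\infty N_x(\{\pi>t\})\,dt$. Integrating (1) completes the proof. □

**Theorem 1.** *For every $m$,*
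$$\mathcal E^{\rm real}_m\le \frac{7W_m}{m}+3\kappa_m .$$
*If all hypotheses agree at the two reference points, then also $\mathcal E^{\rm real}_m\ge\frac3{32}\max\{W_m/m,\kappa_m\}$.*

*Proof.* Fix a finite set $Z$. By Lemma 3 and the minimax theorem, there are randomized rules predicting each $h(x)$ from $h|_{Z\setminus\{x\}}$ whose total $w$-weighted error is at most $W(Z)$ for every $h\in H$.

Given a test point $x_{m+1}$, return its label if it has been seen. Otherwise, apply the rule for $Z=\{x_1,\dots,x_{m+1}\}$. By exchangeability,
$$\mathrm E[R(g)]\le\frac{\mathrm E\,W(\{x_1,\dots,x_{m+1}\})}{m+1}.\tag{2}$$
Let $B=\sum_{i\le m+1}b(x_i)$. In a shattered subset, the points of cost greater than $m$ have total weight at most $\kappa_mB$. By the splitting fact, the others have total weight at most $(1+2B/m)W_m$. The upper bound follows from $\mathrm E[B]\le3(m+1)$.

For the lower bound, put mass $1/(4m)$ on each point of an affordable shattered set $S$, and complete it by Lemma 1. Choose a target whose labels on $S$ are uniformly random. The reference points reveal nothing about it. Each point of $S$ is unseen with probability at least $3/4$, so the expected risk is at least $3w(S)/(32m)$. The same argument with mass $1/(4b(x))$ on a single point gives $3\kappa_m/32$. □

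## 4 Learning Guarantees - Agnostic Case

By analogy with the unweighted theory, Theorem 1 suggests the agnostic rate $\sqrt{V_m/m}+\kappa_m$. The following example shows that this rate cannot be attained in general, even by improper algorithms.

### 4.1 Example

The example has $L$ levels of equal total weight, ranging from a few heavy points to many light ones. The labels on each level force some labels on every lighter level. Few labels are forced, so the class can fit most of any labeling. But the forced positions keep moving, so no fixed set of large weight is shattered.

**Theorem 2.** *For every integer $L\ge2$, there are a finite space $X$, a class $H$ with $\log\mathrm{VCdim}(H)\le5L$, and weights $w\le D=32^{L-1}$ with the following properties. Let $W$ be the largest weight of a shattered set.*

1. *For all $m$, $\ \mathcal E^{\rm real}_m\le W/(m+1)$.*
2. *For all $m$, $\ \mathcal E^{\rm all}_m\ge\frac1{192}\min\{1,\sqrt{LW/m}\}$.*
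3. *For some realizable source and all $m\le LW$, the worst hypothesis consistent with the sample has expected risk at least $1/24$.*

*Proof.* **Construction.** Let $Z$ be the disjoint union of levels $Z_1,\dots,Z_L$. Level $j$ has $n_j=L\,32^j$ points, each of weight $32^{L-j}$. Every level thus has total weight $U=L\,32^L$. Add reference points of weights $1/2$ and $2$, at which all hypotheses will equal $-1$.

Fix $i<j$, and put $r=j-i$ and $k=2^{2r+3}$. For each labeling $v$ of $Z_i$, we choose a set $F_{ij}(v)\subseteq Z_j$ of size $2^{-r-2}n_j$, so that the following holds:

(∗) No subset of $Z_j$ of size at least $2^{-r}n_j$ is disjoint from $F_{ij}(v)$ for $k$ different labelings $v$.

To see that this is possible, choose the sets independently and uniformly. A fixed subset of that size misses one of them with probability at most $\exp(-2^{-2r-2}n_j)$. Since $kn_i\le n_j$, the probability that (∗) fails is at most
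$$2^{n_j}\,2^{kn_i}\exp(-k2^{-2r-2}n_j)\le(2/e)^{2n_j}<1 .$$
Let $H$ consist of all $h$ that equal $-1$ at the reference points and on $F_{ij}(h|_{Z_i})$ for all $i<j$. We have $\mathrm{VCdim}(H)\le|Z|\le2U\le e^{5L}$.

**Shattered sets are light.** Let $S$ be shattered and put $S_j=S\cap Z_j$. The levels with $|S_j|\le2L$ together contribute weight at most $2U\sum_j32^{-j}<U$.

If there is another level, let $i$ be the first one with $|S_i|\ge2L+1$, and let $j>i$. Every labeling of $S_i$ extends to a hypothesis equal to $+1$ on $S_j$. This gives at least $2^{2L+1}\ge2^{2(j-i)+3}$ labelings $v$ of $Z_i$ with $F_{ij}(v)\cap S_j=\emptyset$. By (∗), $w(S_j)<2^{-(j-i)}U$.

Summing over the levels gives $W\le3U$. The first claim follows from (2).

**One shattered tree is heavy.** Go through the levels in order, and query every point whose label is not forced by the earlier levels. At most a fraction $\sum_{r\ge1}2^{-r-2}=1/4$ of a level is forced. This defines a shattered tree $T$ in which every path queries at least three quarters of every level.

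On $Z$ we have $b\le3w$ and $a\ge w/3$, so $Z$ is affordable for $m\ge3LU$. Take $c_x=a(x)/\sqrt{a(Z)}$, which is constant on each level. Lemma 2 gives $\mathrm{Rad}(c)\ge\frac34\sum_xc_x$. By Theorem 6 of the Appendix,
$$\mathcal E^{\rm all}_m\ge\frac1{64}\sqrt{\frac{a(Z)}m}\ge\frac1{192}\sqrt{\frac{3LU}m}\qquad(m\ge3LU).$$
Since $\mathcal E^{\rm all}_m$ is non-increasing in $m$ and $W\le3U$, the second claim follows.

**Consistent hypotheses.** Put mass $q=1/(12LU)$ on each point of $Z$, complete it by Lemma 1, and take the target to be identically $-1$. For $m\le3LU$, each point of $Z$ is seen with probability at most $1/4$.

Follow $T$, answering $-1$ at seen points and $+1$ at unseen points. The hypothesis reached is consistent with the sample. Its expected risk is at least $q(\frac34-\frac14)LU=1/24$. □

In this example $V_m\le W$, and $\kappa_m=0$ for $m\ge3LU$. The separation is already present at constant accuracy: order $W$ noiseless examples suffice, while order $LW$ noisy ones are needed. Without weights, both sample sizes are proportional to the VC-dimension.

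### 4.2 Learning bounds

We first show that $\Gamma_m$ determines the proper minimax risk. The combinatorial bounds then follow from Theorem 5 of the Appendix.

**Proposition 1.** *For every $m$,*
$$\frac1{32}\max\Big\{\sqrt{\frac{\Gamma_m}m},\,3\kappa_m\Big\}\le\mathcal E^{\rm prop}_m\le\mathcal E^{\rm iw}_m\le7\sqrt{\frac{\Gamma_m}m}+3\kappa_m .$$

*Proof.* Applying Theorem 6 to a vector $c$ that attains $\Gamma(Z)$ gives the first term of the lower bound.

For the second term, take a point $x$ from the definition of $\kappa_m$. Give it mass $1/(4b(x))$ and a fixed label chosen uniformly at random. Complete the source by Lemma 1, with fair labels on the added mass. With probability at least $3/4$, all examples come from the added mass. The expected excess risk is therefore at least $3w(x)/(32b(x))$.

For the upper bound, the unbiasedness of $\widehat R_w$ and symmetrization bound the expected excess risk by
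$$\mathrm E\sup_{h\in H}\big(R(h)-\widehat R_w(h)\big)\le\frac1m\,\mathrm E\sup_{h\in H}\sum_{i=1}^m\sigma_iw(x_i)h(x_i).$$
Points at which all hypotheses agree contribute zero. The remaining points of cost greater than $m$ contribute at most $\kappa_m\mathrm E[b]\le3\kappa_m$. Split the other sample points into groups of cost at most $m$. The expected number of groups is at most $7$.

Fix a group in which $x$ occurs $n_x$ times, and let $\xi_x$ be the sum of the signs of its occurrences. The variables $\xi_x$ are independent and symmetric, with $\mathrm E[\xi_x^2]=n_x$. The expected supremum for the group is thus
$$\mathrm E\,\mathrm{Rad}(w|\xi|)\le\Big(\Gamma_m\sum_xn_xb(x)\Big)^{1/2}\le\sqrt{\Gamma_mm}.$$
Summing over the groups completes the proof. □

**Theorem 3.** *For every $m$,*
$$\frac1{64}\Big(\sqrt{\frac{\mathrm{Ov}_m}m}+\kappa_m\Big)\le\mathcal E^{\rm prop}_m\le\mathcal E^{\rm iw}_m\le C\sqrt{\frac{\mathrm{Ov}_m}m}\,\log\log(16d)+3\kappa_m .\tag{3}$$
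*In addition,*
$$\mathcal E^{\rm iw}_m\le C\sqrt{\frac{\Lambda_m}m}+3\kappa_m\le C\sqrt{\frac{(1+\log d)V_m}m}+3\kappa_m.\tag{4}$$

*Proof.* The lower bound follows from Proposition 1 and Lemma 2.

For the upper bound in (3), apply Theorem 5 with $\ell=\log\log(16d)\ge1$. By Lemma 2, $e^{-\ell}\sqrt{\Lambda(Z)}\le\sqrt{\mathrm{Ov}(Z)}$ for affordable $Z$. Hence $\sqrt{\Gamma_m}\le C\ell\sqrt{\mathrm{Ov}_m}$.

Theorem 5 also gives $\Gamma_m\le C\Lambda_m$, which together with Lemma 2 proves (4). □

Theorem 2 shows that the factor $1+\log d$ in (4) is optimal up to a constant. Since $\Lambda_m\le Dd$ and $\kappa_m\le\sqrt{D/m}$, the first bound in (4) contains the known rate $\sqrt{Dd/m}$. If $H$ has dimension $k$ on $\{w>3\}$, then $\Lambda_m\le Dk+3d$, as stated in the introduction.

For homogeneous halfspaces there is no gap. Their shattered sets are the linearly independent sets. Choosing a basis of $Z$ greedily, in decreasing order of $a$, gives a basis of every set $Z\cap\{a>s\}$ at once. Hence $V(Z)=\Lambda(Z)$, and $\mathcal E^{\rm prop}_m$ is within constant factors of $\sqrt{V_m/m}+\kappa_m$.

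## 5 Limits of alternative reweighting algorithms

Comparing the two sides of Proposition 1 gives the following.

**Corollary 1.** *Under the assumptions of Section 2.1, $\ \mathcal E^{\rm iw}_m\le256\,\mathcal E^{\rm prop}_m$ for every $H$, $w$, $D$ and $m$.*

Minimizing any reweighted empirical loss over $H$ is a proper algorithm. The corollary therefore covers the quantile averages, capped weights and normalized weights discussed in [8]. It also covers weights designed for the class $H$, and weights selected from the data by cross-validation. None of them lowers the worst-case expected excess risk by more than a constant factor.

The corollary is compatible with the gains observed in [8], which concern a particular source. It also makes no claim about tail probabilities.

In the realizable case there is room for improvement, but changing the weights alone does not secure it. All positive weights have the same empirical minimizers, namely the consistent hypotheses. In Theorem 2, at $m=LW$, the worst of these has expected risk at least $1/24$, while the algorithm of Theorem 1 has expected risk at most $1/L$.

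## 6 Relationship between overlap and optimal risk

The doubly logarithmic factor in (3) cannot be replaced by a constant.

**Theorem 4.** *For every integer $J\ge1$, there are a finite space $X$ and $H,w,D$ with $\log\log(16\,\mathrm{VCdim}(H))\le CJ$ such that, for all sufficiently large $m$,*
$$\kappa_m=0,\qquad \mathcal E^{\rm prop}_m\ge\frac1C\sqrt{\frac{J\,\mathrm{Ov}_m}{m}}.$$

*Proof.* **Construction.** Let $L=4^J$, $k_j=4^{(J+1)j}$ and $U=k_L$. Let $Z$ have levels $Z_1,\dots,Z_L$, where $Z_j$ has $n_j=4^Jk_j$ points of weight $U/k_j$. The levels before $j$ have at most $k_j$ points in total. Add reference points as in Theorem 2, and let $D=\max w$.

Call a labeling of the levels before $j$ a *prefix*. For each $j$ and each prefix, draw an independent partition of $Z_j$ by assigning its points independently to cells. For $s=1,\dots,J$, there are $2^sk_j$ cells of type $s$, each chosen with probability $4^{-s}/k_j$. One extra cell receives the remaining probability.

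Let $H$ consist of the labelings that, on every level, are constant on the cells of the partition attached to their own prefix. The bound on the dimension follows from $\mathrm{VCdim}(H)\le|Z|$. For $m\ge b(X)$ we have $\kappa_m=0$, and the reference points affect none of the dimensions. By Proposition 1, it suffices to find partitions for which $\Gamma(Z)\ge J\,\mathrm{Ov}(Z)/C$.

**A property of the partitions.** Let $A\subseteq Z_j$ have size $4^sk_j$, where $0\le s\le J$. Call a prefix *special* for $A$ if $A$ meets more than $6\cdot2^sk_j$ cells of its partition.

There are at most $2\cdot2^sk_j$ cells of type at most $s$, counting the extra cell. The number of points of $A$ in the other cells is binomial with mean at most $2^sk_j$. By the exponential Markov inequality, a given prefix is special with probability at most $\exp((e-5)2^sk_j)\le e^{-2k_j}$.

There are at most $2^{k_j}$ prefixes. The probability that some such $A$ has $4^J$ special prefixes is therefore at most
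$$\sum_j2^{n_j}\,2^{4^Jk_j}\,e^{-2\cdot4^Jk_j}=\sum_j(2/e)^{2n_j}\le2^{-J}/4.$$
Call the partitions *good* if no such $A$ exists.

**Lower bound on $\Gamma$.** Given signs $\sigma$, go through the levels in order and label each cell by the sign of its sum. Averaged over the partitions, the sum of the signs in a cell of type $s$ has second moment $\lambda=4^{J-s}\ge1$ and fourth moment at most $4\lambda^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt\lambda/2$.

Summing over the cells and levels shows that the average of $\mathrm{Rad}(w|_Z)$ is at least $LJ2^JU/2$. Since $\mathrm{Rad}(w|_Z)\le L4^JU$ always, some good partitions have $\mathrm{Rad}(w|_Z)\ge LJ2^JU/4$. Fix them. As $b(Z)\le3L4^JU$,
$$\Gamma(Z)\ge \mathrm{Rad}(w|_Z)^2/b(Z)\ge LJ^2U/48 .$$

**Upper bound on the overlap.** Fix a shattered tree $T$. Let $h$ be the hypothesis at the end of a random path, and let $N(A)$ be the number of points of $A$ that the path queries.

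For any labeling $v$ of $A$, we have $\mathrm E[2^{N(A)}1_{h|_A=v}]\le1$. Indeed, the left side is a probability under the walk that follows $v$ on $A$ and flips fair coins elsewhere. For a non-empty family $\mathcal Y$ of labelings of $A$, it follows that
$$\Pr[N(A)\ge t,\ h|_A\in\mathcal Y]\le|\mathcal Y|2^{-t},\qquad \mathrm E[N(A)1_{h|_A\in\mathcal Y}]\le\log_2|\mathcal Y|+2.\tag{5}$$

Let $G_j$ be the event that the path queries at least $k_1$ points in the levels before $j$. For $x\in Z_j$, write $p_T(x)=p'(x)+p''(x)$, where $p'(x)$ is the probability that $x$ is queried and $G_j$ holds.

On each path, the levels at which $G_j$ fails form an initial segment. Those before the last contain fewer than $k_1$ queries, of total weight at most $U$. The last has total weight $LU$. Hence $\sum_xw(x)p''(x)\le2LU$.

Now let $A\subseteq Z_j$ have size $4^sk_j$. By (5), applied to the union of the earlier levels, the probability that $G_j$ holds and the prefix of $h$ is special for $A$ is at most $4^J2^{-k_1}\le4^{-J}$. The other prefixes allow at most $2^{k_j+6\cdot2^sk_j}$ labelings of $A$. By (5) again,
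$$p'(A)\le4^{-J}|A|+k_j+6\cdot2^sk_j+2\le9\cdot2^sk_j.$$
The $(4^sk_j)$-th largest value of $p'$ on $Z_j$ is thus at most $9\cdot2^{-s}$. Summing over the blocks of ranks between consecutive values of $s$ gives $\sum_{x\in Z_j}p'(x)^2\le244Jk_j$.

Finally, $a\le w$ and $p_T^2\le2p'^2+2p''$. Therefore $\mathrm{Ov}(Z)\le492\,LJU$, which completes the proof. □

## 7 Conclusion

When the weight function is known, the dimension of the class and the size of the weights should be measured together. Weighted shattering then controls realizable learning, but can underestimate the agnostic sample complexity by a factor of order $\log d$. For proper algorithms, the overlap of shattered trees gives the optimal worst-case expected excess risk within a doubly logarithmic factor, and plain importance weighting attains that risk within a constant.

Two questions remain open. The optimal factor in (3) lies between $\sqrt{\log\log d}$ and $\log\log d$. And although the lower bound of Theorem 2 holds for all algorithms, we have not determined whether Corollary 1 extends to improper ones.

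## A General upper bound based on overlap

We reveal the labels of the hypothesis that attains a Rademacher supremum, in a random order. If these labels quickly become predictable, the supremum is small. If they do not, they yield a tree of large overlap.

The argument uses information-theoretic chaining [20, 1] and the relation between Bayes error and information gain [14]. Bounding a supremum through the errors of a Bayesian observer is in the spirit of recent work on majorizing measures [17, 22]. We write $\mathrm{Ent}$ for Shannon entropy and use its standard properties [6].

**Lemma 4.** *For every random $h\in H$ and every ordering $x_1,\dots,x_n$ of $Z$,*
$$4\sum_{i=1}^na(x_i)\,\mathrm{err}(x_i\mid\{x_1,\dots,x_{i-1}\})^2\le\mathrm{Ov}(Z).$$

*Proof.* Let $v$ be a labeling of $x_1,\dots,x_{i-1}$ of positive probability. Let $r(v)\le1/2$ be the conditional probability of the less likely label of $x_i$. Mark each such $v$ independently with probability $2r(v)$.

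Build a tree starting from the empty labeling. At a marked $v$, query $x_i$ and continue with both labels. At an unmarked $v$, append the more likely label without a query. Every labeling reached has positive probability, so the resulting random tree $T$ is shattered.

Under the marks and the fair coins together, the less likely label follows $v$ with probability $r(v)$. The labeling generated therefore has the law of $h|_Z$. Consequently,
$$\mathrm E[p_T(x_i)]=2\,\mathrm{err}(x_i\mid\{x_1,\dots,x_{i-1}\}).$$
Jensen's inequality completes the proof. □

**Lemma 5.** *Let $Y$ take finitely many values and depend arbitrarily on a vector $\sigma$ of independent uniform signs. For every vector-valued function $f$ and every $\lambda>0$,*
$$\mathrm E\langle\sigma,f(Y)\rangle\le\frac{\mathrm{Ent}(Y)}\lambda+\frac\lambda2\,\mathrm E\|f(Y)\|^2.$$

*Proof.* Let $\pi$ be the law of $Y$. Bounding one term by the sum over all values gives
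$$\mathrm E\Big[\pi(Y)e^{\lambda\langle\sigma,f(Y)\rangle-\lambda^2\|f(Y)\|^2/2}\Big]\le\sum_y\pi(y)\,\mathrm E\Big[e^{\lambda\langle\sigma,f(y)\rangle-\lambda^2\|f(y)\|^2/2}\Big]\le1.$$
Take logarithms and apply Jensen's inequality. □

**Theorem 5.** *For every finite $Z$ and every $\ell\ge1$,*
$$\sqrt{\Gamma(Z)}\le C\min\Big\{\sqrt{\Lambda(Z)},\ \ \ell\sqrt{\mathrm{Ov}(Z)}+e^{-\ell}\sqrt{\Lambda(Z)}\Big\}.$$

*Proof.* Fix $c$ with $\sum_xc_x^2/a(x)\le1$, and discard the points where $c_x=0$. Let $h$, a function of $\sigma$, maximize $\sum_xc_x\sigma_xh(x)$.

Independently of $\sigma$, give each $x$ an independent exponential arrival time of rate $c_x^2$. Let $A_t$ be the set of points that have arrived by time $t$, and put
$$\varepsilon_x(t)=\mathrm E[\mathrm{err}(x\mid A_t)]=e^{-c_x^2t}\,\mathrm E[\mathrm{err}(x\mid A_t\setminus\{x\})].$$
This function is non-increasing in $t$.

**Step 1: chaining.** Let $\phi(v)=v\log(e/v)$, a concave upper bound on the binary entropy. Let $I(t)$ be the average of $\mathrm{Ent}(h|_{A_t})$ over the arrival times. Then $I(0)=0$. The arrival of $x$ increases the entropy by $\mathrm{Ent}(h(x)\mid h|_{A_t})$, so Fano's inequality and concavity give
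$$I'(t)\le\sum_xc_x^2\,\phi(\varepsilon_x(t)).\tag{6}$$

For fixed arrival times and $k\in\mathbb Z$, let $g_k$ be the conditional expectation of $h$ given its labels on $A_{2^k}$. Then
$$\mathrm E(g_{k+1}(x)-g_k(x))^2\le\mathrm E(h(x)-g_k(x))^2\le4\,\mathrm{err}(x\mid A_{2^k}).$$
Apply Lemma 5 with $Y=h|_{A_{2^{k+1}}}$ and $\lambda=\sqrt{\ell2^k}$, and average over the arrival times:
$$\mathrm E\sum_xc_x\sigma_x\big(g_{k+1}(x)-g_k(x)\big)\le\frac{I(2^{k+1})}{\sqrt{\ell2^k}}+2\sqrt{\ell2^k}\sum_xc_x^2\varepsilon_x(2^k).$$

As $k\to\infty$, $g_k\to h$, and as $k\to-\infty$, $g_k\to\mathrm E[h]$. By bounded convergence, the left sides sum to $\mathrm{Rad}(c)$. On the right, we use (6) and the two estimates
$$\sum_{k\colon2^{k+1}\ge t}2^{-k/2}\le\frac C{\sqrt t},\qquad\sum_k2^{k/2}\varepsilon_x(2^k)\le C\int_0^\infty\varepsilon_x(t)\frac{dt}{\sqrt t}.$$
With the concave function $\psi(v)=\phi(v)/\sqrt\ell+\sqrt\ell\,v$, this gives
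$$\mathrm{Rad}(c)\le C\sum_xc_x^2\int_0^\infty\psi(\varepsilon_x(t))\frac{dt}{\sqrt t}.\tag{7}$$

**Step 2: two constraints on the errors.** For each non-empty slice $Z_j=Z\cap\{2^j<a\le2^{j+1}\}$, define
$$s_j=\sum_{x\in Z_j}c_x^2,\qquad d_j=\mathrm{VCdim}(H|_{Z_j}),\qquad v_j(n)=\frac1{s_j}\sum_{x\in Z_j}c_x^2\,\varepsilon_x(n/s_j)\quad(n>0).$$
We have $\sum_j2^{-j}s_j\le2$ and $\sum_j2^jd_j\le2\Lambda(Z)$.

Apply Lemma 3 on $A_t$ with $u=1_{Z_j}$, and take expectations. This gives $\sum_{x\in Z_j}(e^{c_x^2t}-1)\varepsilon_x(t)\le d_j$, and hence
$$v_j(n)\le\min\{1,d_j/n\}.\tag{8}$$

Next, apply Lemma 4 to the order of arrival, and integrate over the arrival time of each point:
$$\mathrm{Ov}(Z)\ge4\sum_xa(x)c_x^2\int_0^\infty\mathrm E[\mathrm{err}(x\mid A_t)^2]\,dt.$$
Jensen's inequality, applied to the expectation and to the average over each slice, gives
$$\sum_j2^j\|v_j\|_2^2\le\mathrm{Ov}(Z)/4,\qquad\text{where }\|v_j\|_2^2=\int_0^\infty v_j(n)^2\,dn.\tag{9}$$

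**Step 3: integration.** Let $K_j=\int_0^\infty\psi(v_j(n))\,n^{-1/2}dn$. By (7), concavity and the Cauchy–Schwarz inequality,
$$\mathrm{Rad}(c)\le C\sum_j\sqrt{s_j}\,K_j\le C\Big(\sum_j2^jK_j^2\Big)^{1/2}.\tag{10}$$
If $d_j=0$, then $K_j=0$, so assume $d_j\ge1$. Since $\phi(v)\le2v^{3/4}$, inequality (8) gives
$$\psi(v_j(n))\le3\sqrt\ell\,\min\{1,d_j/n\}^{3/4}.\tag{11}$$
With the choice $\ell=1$, integrating (11) gives $K_j\le18\sqrt{d_j}$. By (10), this proves the first bound.

For general $\ell$, consider the interval $[d_je^{-8\ell},d_je^{8\ell}]$. By (11), the integral outside it is at most
$$\sqrt{\ell d_j}\,(6e^{-4\ell}+12e^{-2\ell})\le18e^{-\ell}\sqrt{d_j}.$$
Inside it, the tangent bound $\phi(v)\le5\ell v+e^{-5\ell}$ gives $\psi(v)\le6\sqrt\ell\,v+e^{-5\ell}$. The integral of $1/n$ over the interval is $16\ell$. By the Cauchy–Schwarz inequality, the integral inside is at most $24\ell\|v_j\|_2+2e^{-\ell}\sqrt{d_j}$. Therefore
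$$K_j\le24\ell\|v_j\|_2+20e^{-\ell}\sqrt{d_j}.$$
Substituting into (10) and using (9) proves the second bound. □

## B General lower bound based on random labels

The proof uses the classical prior of independent small label biases [2, 9]. That minimax regret can be expressed by a Rademacher average is also a classical idea [5]. Here the support need not be shattered. For proper algorithms, the definition of $\Gamma$ limits what can be gained from the posterior means.

**Theorem 6.** *Let $Z$ be affordable, and let $c\ge0$ satisfy $\sum_{x\in Z}c_x^2/a(x)\le1$. Then*
$$\mathcal E^{\rm all}_m\ge\frac{\mathrm{Rad}(c)-\frac12\sum_xc_x}{16\sqrt m},\qquad
\mathcal E^{\rm prop}_m\ge\frac{\mathrm{Rad}(c)-\frac12\sqrt{\Gamma(Z)}}{16\sqrt m}.$$

*Proof.* For $x\in Z$, set
$$z_x=\frac{\sqrt m\,c_x}{w(x)},\qquad q_x=\frac{1+z_x^2}{8m},\qquad\gamma_x=\frac{z_x}{1+z_x^2}\le\frac12.$$
Then
$$\sum_xq_xb(x)\le\frac14,\qquad q_xw(x)\gamma_x=\frac{c_x}{8\sqrt m},\qquad mq_x\gamma_x^2\le\frac18.$$

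Draw uniform signs $\sigma$. Put mass $q_x$ at $x$, with labels of mean $\gamma_x\sigma_x$. Complete the source by Lemma 1, with fair labels on the added mass. Every classifier $g$ then has
$$R(g)=\frac12-\frac1{16\sqrt m}\sum_xc_x\sigma_xg(x).$$

We may tell the algorithm which examples come from the added mass, since this can only help it. Let $\mu_x$ be the posterior mean of $\sigma_x$. Averaged over $\sigma$, the expected excess risk equals
$$\frac1{16\sqrt m}\Big(\mathrm{Rad}(c)-\mathrm E\sum_xc_x\mu_xg(x)\Big).\tag{12}$$

The posterior is a product measure, and $\mu_x$ depends only on the examples drawn from the mass $q_x$. Their expected number is $mq_x$. Their labels are independent given $\sigma_x$, and each has mutual information at most $\gamma_x^2$ with $\sigma_x$. Pinsker's inequality therefore gives
$$\mathrm E[\mu_x^2]\le2mq_x\gamma_x^2\le\frac14.$$
Thus $\mathrm E|\mu_x|\le1/2$, and (12) proves the first bound.

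Flipping $\sigma_x$ together with the labels drawn from $q_x$ preserves the joint law and changes only the sign of $\mu_x$. The law of $\mu$ is therefore invariant under sign changes of its coordinates. If $g\in H$, then
$$\mathrm E\sum_xc_x\mu_xg(x)\le\mathrm E\,\mathrm{Rad}(c|\mu|)\le\Big(\Gamma(Z)\sum_x\frac{c_x^2\,\mathrm E[\mu_x^2]}{a(x)}\Big)^{1/2}\le\frac12\sqrt{\Gamma(Z)}.$$
Together with (12), this proves the second bound. □
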